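\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Kr}{K_{\mathrm{reg}}}

\title{Which sets are subdifferentials at infinity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The limiting subdifferentials at infinity of semi-algebraic functions, and of functions definable in any o-minimal structure, are determined. They are exactly the closed definable sets with empty interior on whose hypersurface part almost every linear function has at most two critical points. In particular, their total absolute curvature never exceeds that of a sphere. Directional subdifferentials at infinity are characterized as well. For polynomials the curvature vanishes identically, every closed semi-algebraic hypersurface with this property lies in the subdifferential at infinity of some polynomial, and in two variables one obtains exactly the singletons and the finite unions of half-lines.
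\end{abstract}

\maketitle

\section{Introduction}

The {\em limiting subdifferential at infinity} $\partial f(\infty)$ of a lower semi-continuous function $f\colon\R^n\to\overline{\R}:=\R\cup\{+\infty\}$ collects the limits of subgradients of $f$ along sequences tending to infinity. It was introduced by Kim, Nguyen and Pham \cite{KNP}, who used it to obtain optimality conditions for problems without solutions. They also showed that if $f-\langle u,\cdot\rangle$ is bounded from below and $u\notin\partial f(\infty)$, then this function has a nonempty compact set of minimizers, and keeps this property when $u$ is perturbed. Thus $\partial f(\infty)$ contains every linear perturbation at which minimizers can escape to infinity. Coderivatives \cite{KPTT}, directional versions \cite{KTN} and a convex theory \cite{BN} have been developed since.

These works deal with calculus rules and their applications. Here we consider the inverse question: {\em which subsets of $\R^n$ are of the form $\partial f(\infty)$?} Sets of gradients of general functions are known to be very flexible \cite{BFKL,DDT}, and we will see that for $n\ge2$ every closed set occurs. The question becomes geometric for the functions usually met in optimization, which are semi-algebraic or at least definable in an o-minimal structure.

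Two restrictions are available in that setting. First, semi-algebraic subdifferential graphs have dimension $n$ by a theorem of Drusvyatskiy and Lewis \cite{DL}, and this forces $\partial f(\infty)$ to have empty interior. Second, for a polynomial $f$ the set $\partial f(\infty)$ is the non-properness set of the map $\nabla f$. By Jelonek's theorem \cite{J} (see also \cite{JL}), it is covered by polynomial curves unless $f$ is affine. Neither result explains why a circle is the subdifferential at infinity of a definable function while a pair of circles is not. Nor do they explain why a parabola, which is the non-properness set of $(x_1,x_2)\mapsto(x_1x_2,\,x_1+x_1^2x_2^2)$, is not that of any polynomial gradient map.

\subsection*{Contributions}
Let $n\ge2$. For a closed definable set $K\subset\R^n$, let $\Kr$ be the set of its points near which it is a $C^2$ hypersurface, and let $\kappa$ be the Gauss--Kronecker curvature of $\Kr$. We prove the following.
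\begin{itemize}
\item $K=\partial f(\infty)$ for a definable lower semi-continuous function $f$ {\em if and only if} $K$ has empty interior and almost every linear function has {\em at most two} critical points on $\Kr$. The function can always be chosen locally Lipschitz (Theorem~\ref{thm:main}). This is derived from a characterization of the directional subdifferentials at infinity (Theorem~\ref{thm:dir}).

\item However complicated the definable function $f$ is, the set $K=\partial f(\infty)$ satisfies
$$\int_{\Kr}|\kappa|\ \le\ \operatorname{vol}\Sph^{n-1}.$$
Any smooth closed hypersurface contained in it is convex (Corollary~\ref{cor:curv}).

\item A closed semi-algebraic set $K$ is contained in $\partial f(\infty)$ for some {\em polynomial} $f$ if and only if it has empty interior and $\kappa\equiv0$ (Theorem~\ref{thm:poly}).

\item For $n=2$, the sets $\partial f(\infty)$ with $f$ a polynomial of degree at least two are exactly the finite unions of closed half-lines (Theorem~\ref{thm:plane}). Consequently, the linear perturbations for which such a polynomial is bounded from below form a set with polyhedral closure (Theorem~\ref{thm:app}).
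\end{itemize}

Our necessary conditions are counterparts, for subgradients at infinity, of the relations between limits of tangent spaces and tangent cones at a singular point. These are due to L\^e and Teissier \cite{LT} in the complex case, and to O'Shea and Wilson \cite{OW} and Dinh, Le Gal and Pham \cite{DLP} in the real case. The main new ingredients are the constructions showing that the conditions are sufficient.

We do not prescribe the singular subdifferential at infinity, and the functions constructed need not be Lipschitz at infinity. For polynomials in three or more variables we characterize the subsets of the sets $\partial f(\infty)$, but not these sets themselves.

Section~\ref{sec:pre} gathers the tools we need. Directional subdifferentials are treated in Section~\ref{sec:dir}. The question of the title is answered for definable functions in Section~\ref{sec:def} and studied for polynomials in Section~\ref{sec:poly}. Section~\ref{sec:app} contains the application.

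\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We always assume $n\ge2$. The unit sphere of $\R^n$ is $\Sph$, the closed ball with center $x$ and radius $r$ is $\B_r(x)$, and $\delta_Y$ is the indicator function of $Y$. The tangent space to a manifold $M$ at $x$ is $T_xM$. For $\Lambda\subset\Sph\times\R^n$ we write $\Lambda(d):=\{u\mid (d,u)\in\Lambda\}$.

For $\Gamma\subset\R^n\times\R^m$, let $\Gamma_\infty\subset\Sph\times\R^m$ be the closed set of all limits of sequences $(x_k/\|x_k\|,u_k)$ with $(x_k,u_k)\in\Gamma$ and $x_k\to\infty$. We allow $m=0$, in which case $\Gamma_\infty$ is the set of limit directions of $\Gamma\subset\R^n$.

\subsection{Subdifferentials}
We refer to \cite{RW} for the regular and limiting subdifferentials $\widehat\partial f$ and $\partial f$. Recall that $u\in\widehat\partial f(x)$ means that $f(x)$ is finite and $f(x')\ge f(x)+\langle u,x'-x\rangle+o(\|x'-x\|)$. The next lemma is immediate from this.

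\begin{lemma}\label{lem:reg}
Let $u\in\widehat\partial f(x)$.
\begin{enumerate}[{\rm(i)}]
\item If $f\le g$ near $x$ and $f(x)=g(x)$, then $u\in\widehat\partial g(x)$.
\item If $\gamma(0)=x$ and both $\gamma$ and $f\circ\gamma$ are differentiable at $0$, then $(f\circ\gamma)'(0)=\langle u,\gamma'(0)\rangle$.
\end{enumerate}
\end{lemma}

\begin{definition}
Put $\Lambda_f:=(\gph\widehat\partial f)_\infty$. The {\em subdifferential of $f$ at infinity in the direction} $d\in\Sph$ and the {\em subdifferential of $f$ at infinity} are
$$\partial f(\infty;d):=\Lambda_f(d),\qquad \partial f(\infty):=\bigcup_{d\in\Sph}\partial f(\infty;d).$$
\end{definition}

For lower semi-continuous $f$ these agree with the original definitions, and $\Lambda_f=(\gph\partial f)_\infty$; see \cite[Proposition~4.4]{KNP} and \cite[Proposition~3.6]{KTN}.

\subsection{Definable sets}
``Definable'' refers to a fixed o-minimal structure on the real field, for instance that of semi-algebraic sets. A $C^p$ {\em cell} of dimension $k$ is a connected definable manifold which, after a permutation of the coordinates, is the graph of a $C^p$ map on an open subset of $\R^k$. The following facts are in \cite{vdD,vdDM}.

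\begin{lemma}\label{lem:omin}
\begin{enumerate}[{\rm(i)}]
\item {\rm(Cell decomposition)} A definable set has a finite partition into $C^p$ cells, on each of which a given definable map is $C^p$. A definable subset of $\R^n\times\R$ with finite fibers over $\R^n$ is a finite disjoint union of graphs of definable $C^p$ functions on cells, any two of these cells being equal or disjoint.
\item {\rm(Monotonicity)} A definable function of $t$ is $C^1$ for large $t$ and has a limit in $[-\infty,+\infty]$ as $t\to+\infty$.
\item {\rm(Choice)} A definable family of nonempty sets has a definable selection.
\item {\rm(Dimension)} Definable maps do not increase dimension, the dimensions of base and fibers add up, and $\dim(\cl X\setminus X)<\dim X$ for $X\ne\emptyset$. A definable subset of $\Sph$ has measure zero if and only if its dimension is at most $n-2$.
\item {\rm(Uniform growth)} For a definable function $a\colon X\times(t_0,\infty)\to\R$ there is a definable function $\rho$ such that, for each $\lambda\in X$, we have $|a(\lambda,t)|<\rho(t)$ once $t$ exceeds a threshold depending on $\lambda$. In the semi-algebraic case one can take $\rho(t)=t^N$.
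\end{enumerate}
\end{lemma}

We will use curve selection with parameters in the following form.

\begin{lemma}\label{lem:sel}
Let $\Gamma\subset\R^n\times\R^m$ be definable with $\Gamma_\infty\neq\emptyset$. Then $\Gamma_\infty$ is definable and $\dim\Gamma_\infty<\dim\Gamma$. Moreover, there are $t_0>0$, a continuous definable function $\theta$ on $(t_0,\infty)$ tending to $0$, and a definable map $(x,u)\colon\Gamma_\infty\times(t_0,\infty)\to\Gamma$ such that $\|x(\lambda,t)\|=t$ and, for each $\lambda\in\Gamma_\infty$,
$$\big\|\big(x(\lambda,t)/t,\,u(\lambda,t)\big)-\lambda\big\|<\theta(t)\quad\text{for all large }t.$$
\end{lemma}

\begin{proof}
The sets $\Gamma_t:=\{(x/t,u)\mid (x,u)\in\Gamma,\ \|x\|=t\}$ are nonempty for all $t$ larger than some $t_0>0$. The set $X:=\bigcup_{t>t_0}\{1/t\}\times\Gamma_t$ has dimension at most $\dim\Gamma$, and $\{0\}\times\Gamma_\infty$ is the part of $\cl X\setminus X$ over $0$. This gives the first assertion.

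For $\lambda\in\Gamma_\infty$ the function $e(\lambda,t):=\dist(\lambda,\Gamma_t)$ has lower limit $0$ as $t\to\infty$, so it tends to $0$ by monotonicity. It is $1$-Lipschitz in $\lambda$, so the convergence is uniform on bounded sets. Hence
$$\theta(t):=1/t+\sup_{\lambda\in\Gamma_\infty}\min\{e(\lambda,t),1/\|\lambda\|\}$$
tends to $0$, and it is continuous after $t_0$ is increased. It remains to choose definably a point of $\Gamma_t$ at distance less than $e(\lambda,t)+1/t$ from $\lambda$.
\end{proof}

\section{Directional subdifferentials at infinity}\label{sec:dir}

This section determines the sets $\Lambda_f$ for definable functions $f\colon\R^n\to\overline\R$.

\begin{definition}
A definable set $\Lambda\subset\Sph\times\R^n$ is {\em isotropic} if $\langle d(s),u'(s)\rangle\equiv0$ for every definable $C^1$ curve $(d(s),u(s))$ in $\Lambda$. It is {\em admissible} if, in addition, $\Lambda(d)$ has at most one point for almost every $d\in\Sph$.
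\end{definition}

\begin{remark}\label{rem:finite}
If $\Lambda$ is isotropic, then $\langle d,\cdot\rangle$ is constant on each $C^1$ cell of $\Lambda(d)$. So $\Lambda(d)$ lies in finitely many hyperplanes orthogonal to $d$.
\end{remark}

\subsection{Necessary conditions}
The next two lemmas are versions of Whitney's lemma and of the generic validity of Thom's condition; compare \cite[Lemma~3.6 and Theorem~1.1]{DLP}. Lower semi-continuity is not needed in this subsection.

\begin{lemma}\label{lem:euler}
Let $f$ be definable. If $x_k\to\infty$, $u_k\in\widehat\partial f(x_k)$ and $(x_k/\|x_k\|,u_k)\to(d,\bar u)$, then $f(x_k)/\|x_k\|\to\langle\bar u,d\rangle$.
\end{lemma}

\begin{proof}
Otherwise $(d,\bar u)\in\Gamma_\infty$, where $\Gamma$ is the part of $\gph\widehat\partial f$ on which $|f(x)-\langle\bar u,d\rangle\|x\||\ge\epsilon\|x\|$, for some $\epsilon>0$. Lemma~\ref{lem:sel} gives a definable curve $(x(t),u(t))\in\Gamma$ with $\|x(t)\|=t$, $x(t)/t\to d$ and $u(t)\to\bar u$. By monotonicity and l'H\^opital's rule, $x'(t)\to d$. So $(f\circ x)'(t)=\langle u(t),x'(t)\rangle\to\langle\bar u,d\rangle$, whence $f(x(t))/t\to\langle\bar u,d\rangle$. This contradicts the definition of $\Gamma$.
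\end{proof}

\begin{lemma}\label{lem:two}
Let $I$ be an open interval and let $a\colon I\times(t_0,\infty)\to\R$ be definable, with a finite limit $a_\infty(s):=\lim_{t\to\infty}a(s,t)$ for each $s$. For all but finitely many $s$, the function $a$ is $C^1$ near $(s,t)$ for large $t$, and $\partial_sa(s,t)\to a_\infty'(s)$.
\end{lemma}

\begin{proof}
The points near which $a$ is not $C^1$ form a set of dimension at most one, and $a_\infty$ is $C^1$ off a finite set. So, for all but finitely many $s$, the difference $\partial_sa(s,t)-a'_\infty(s)$ is defined for large $t$ and has a limit in $[-\infty,+\infty]$. Suppose that this limit is nonzero, say positive, for infinitely many $s$. By choice and cell decomposition there are $s_1<s_2$, $\epsilon>0$ and $T$ such that the difference is continuous and exceeds $\epsilon$ on $[s_1,s_2]\times(T,\infty)$. Integrating in $s$ and letting $t\to\infty$ gives $0\ge\epsilon(s_2-s_1)$, which is absurd.
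\end{proof}

\begin{proposition}\label{prop:nec}
If $f$ is definable, then $\Lambda_f$ is admissible and $\dim\Lambda_f\le n-1$.
\end{proposition}

\begin{proof}
Let $(d(s),u(s))$ be a definable $C^1$ curve in $\Lambda_f$. Lemma~\ref{lem:sel} gives a definable family $(x(s,t),u(s,t))\in\gph\widehat\partial f$ with $\|x(s,t)\|=t$, $x(s,t)/t\to d(s)$ and $u(s,t)\to u(s)$. By Lemma~\ref{lem:euler}, $f(x(s,t))/t\to\langle u(s),d(s)\rangle$. For all but finitely many $s$, Lemma~\ref{lem:two} allows us to pass to the limit in the identity
$$\partial_s\frac{f(x(s,t))}{t}=\Big\langle u(s,t),\partial_s\frac{x(s,t)}{t}\Big\rangle$$
of Lemma~\ref{lem:reg}(ii). We obtain $\langle u,d\rangle'=\langle u,d'\rangle$, that is, $\langle d,u'\rangle=0$. By continuity this holds for all $s$, so $\Lambda_f$ is isotropic.

For $x$ in a $k$-dimensional cell on which $f$ is finite and $C^1$, Lemma~\ref{lem:reg}(ii) confines $\widehat\partial f(x)$ to an affine subspace of dimension $n-k$. Hence $\dim\gph\widehat\partial f\le n$, as in \cite{DL}, and $\dim\Lambda_f\le n-1$. In particular, $\Lambda_f(d)$ is finite for almost every $d$.

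There is a closed definable set $Z$ with $\dim Z\le n-1$ off which $f$ is locally either $C^1$ or identically $+\infty$. Almost every $d$ lies outside $Z_\infty$. For such $d$ the connected sets
$$U_k:=\{x\mid \|x\|>k,\ \|x/\|x\|-d\|<1/k\}$$
miss $Z$ when $k\ge k_0$. If $f\equiv+\infty$ on $U_{k_0}$, then $\Lambda_f(d)=\emptyset$. Otherwise $f$ is $C^1$ there. Taking closures in the one-point compactification of $\R^n$, we see that
\begin{equation}\label{eq:Q}
Q(d):=\bigcap_{k\ge k_0}\cl\nabla f(U_k)\ \text{ is connected and }\ Q(d)\setminus\{\infty\}=\Lambda_f(d).
\end{equation}
So $\Lambda_f(d)$ has at most one point whenever it is finite.
\end{proof}

\subsection{Construction of functions}
The converse is proved in three steps. We cover $\Lambda$ by finitely many model sets, realize these by quadratic penalties on disjoint open sets, and then cut away the unwanted limits.

For a $C^1$ cell $\Sigma\subset\Sph$ and a definable $C^1$ function $\phi$ on $\Sigma$, the model set is
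$$\Lambda(\Sigma,\phi):=\{(d,u)\in\Sigma\times\R^n\mid \langle u,d\rangle=\phi(d),\ \langle u,v\rangle=D\phi(d)v\ \ \forall v\in T_d\Sigma\}.$$
It is a continuous bundle of affine subspaces over $\Sigma$. The first step adapts the standard fact that a conic subanalytic isotropic set lies in a union of conormal bundles \cite[Section~8.3]{KS}.

\begin{lemma}\label{lem:cover}
An isotropic set $\Lambda$ is covered by finitely many sets $\Lambda(\Sigma_i,\phi_i)$, with each $\Sigma_i$ contained in the projection $\Delta$ of $\Lambda$ to $\Sph$. If $\Lambda$ is admissible, the cells $\Sigma_i$ of dimension $n-1$ can be taken pairwise disjoint.
\end{lemma}

\begin{proof}
We use induction on $\dim\Delta$, the case $\Delta=\emptyset$ being trivial. By Remark~\ref{rem:finite}, the set $\{(d,\langle u,d\rangle)\mid(d,u)\in\Lambda\}$ has finite fibers over $\Delta$. Write it as a disjoint union of graphs of $C^1$ functions $\phi_i\colon\Sigma_i\to\R$ as in Lemma~\ref{lem:omin}(i). If $\Lambda$ is admissible, no cell of dimension $n-1$ occurs twice.

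Let $E_i$ be the set of $d\in\Sigma_i$ for which some $u\in\Lambda(d)$ satisfies $\langle u,d\rangle=\phi_i(d)$ and $(d,u)\notin\Lambda(\Sigma_i,\phi_i)$. Suppose that $\dim E_i=\dim\Sigma_i$. Then such a vector $u=u(d)$ can be chosen definably and $C^1$ on a nonempty open subset of $\Sigma_i$. For $v\in T_d\Sigma_i$, isotropy gives
$$D\phi_i(d)v=\langle u(d),v\rangle+\langle d,Du(d)v\rangle=\langle u(d),v\rangle,$$
contrary to the choice of $u(d)$. Hence $\dim E_i<\dim\Delta$. The isotropic set $\Lambda\setminus\bigcup_i\Lambda(\Sigma_i,\phi_i)$ projects into $\bigcup_iE_i$, so the induction hypothesis applies to it and produces no further cell of dimension $n-1$.
\end{proof}

\begin{lemma}\label{lem:layers}
If $\Lambda$ is admissible, then $\Lambda\subset(\gph\nabla g)_\infty$ for a definable $C^1$ function $g$ on some open set $V\subset\R^n$.
\end{lemma}

\begin{proof}
Take the cover from Lemma~\ref{lem:cover}, numbered so that $\dim\Sigma_i\le n-2$ exactly for $i=1,\dots,m$. After permuting coordinates, write $\Sigma_i=\{(y,\zeta(y))\mid y\in G\}$ with $G$ open in $\R^k$. Restrict the maps $(y,z)\mapsto z-\zeta(y)$ and $(y,z)\mapsto\phi_i(y,\zeta(y))$ to $\Sph\cap(G\times\R^{n-k})$, and extend them to be positively homogeneous of degree one. We obtain definable $C^1$ maps $h_i$ and $\phi_i$ on an open cone $O_i\supset\Sigma_i$. For $d\in\Sigma_i$ we have $h_i(d)=0$ and $\ker Dh_i(d)=\R d+T_d\Sigma_i$. The fiber of $\Lambda(\Sigma_i,\phi_i)$ over $d$ is $\nabla\phi_i(d)+(\ker Dh_i(d))^\perp$, which equals
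\begin{equation}\label{eq:fiber}
\{\nabla\phi_i(d)+Dh_i(d)^{T}Dh_i(d)w\mid w\in\R^n\}.
\end{equation}

Let $C$ be the closure of $\{0\}\cup\bigcup_{i\le m}\R_+\Sigma_i$, a cone of dimension at most $n-1$. The open sets
\begin{align*}
V_i&:=\{x\in O_i\mid \|x\|>1,\ \|x\|^{-i-1/2}<\dist(x,C)<\|x\|^{-i+1/2}\}&&(i\le m),\\
V_i&:=\{x\in\R_+\Sigma_i\mid \dist(x,C)>1\}&&(i>m)
\end{align*}
are pairwise disjoint. Define $g$ on their union $V$ by
$$g:=\phi_i+\tfrac12\|x\|^i\|h_i\|^2\ \text{ on }V_i\ \ (i\le m),\qquad g:=\phi_i\ \text{ on }V_i\ \ (i>m).$$
It suffices to show that the closed set $(\gph\nabla g)_\infty$ contains a dense subset of each $\Lambda(\Sigma_i,\phi_i)$.

\subsubsection*{Case 1: $i>m$}
The fiber over $d$ is $\{\nabla\phi_i(d)\}$. If $d$ belongs to the dense subset $\Sigma_i\setminus C$ of $\Sigma_i$, then $td\in V_i$ and $\nabla g(td)=\nabla\phi_i(d)$ for large $t$.

\subsubsection*{Case 2: $i\le m$}
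Fix $d\in\Sigma_i$. The set $X:=\{(s,w)\mid s>0,\ d+sw\in C\}$ has dimension at most $n$, so the vectors $w$ with $(0,w)\notin\cl X$ are dense in $\R^n$. For such $w$ there is $c>0$ with $cs\le\dist(d+sw,C)\le\|w\|s$ for small $s>0$. The point $x_t:=td+t^{-i}w$ thus satisfies $ct^{-i}\le\dist(x_t,C)\le\|w\|t^{-i}$, and lies in $V_i$, for large $t$. By homogeneity,
$$t^ih_i(x_t)=t^{i+1}h_i(d+t^{-i-1}w)\to Dh_i(d)w.$$
Since $\nabla g=\nabla\phi_i+\|x\|^iDh_i^Th_i+\frac i2\|x\|^{i-2}\|h_i\|^2x$ on $V_i$, we get
$$\nabla g(x_t)\to\nabla\phi_i(d)+Dh_i(d)^TDh_i(d)w.$$
These limits are dense in \eqref{eq:fiber}.
\end{proof}

The last step rests on two observations. Taking a minimum of functions creates no new regular subgradients. Also, by Lemma~\ref{lem:euler}, whatever a definable function does at the level $-\|x\|^2$ contributes nothing to $\Lambda_f$.

\begin{lemma}\label{lem:trim}
Let $g$ be a definable $C^1$ function on an open set $V$. Every closed definable set $\Lambda\subset(\gph\nabla g)_\infty$ equals $\Lambda_f$ for a definable locally Lipschitz function $f\colon\R^n\to\R$.
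\end{lemma}

\begin{proof}
If $\Lambda=\emptyset$, take $f:=-\|x\|^2$. Otherwise apply Lemma~\ref{lem:sel} to $\gph\nabla g$, and put
$$W:=\big\{x\in V\mid \|x\|>t_0,\ \dist\big((x/\|x\|,\nabla g(x)),\Lambda\big)<\theta(\|x\|)\big\}$$
and $\eta(x):=\dist(x,\R^n\setminus W)$. The set $W$ is open, and for each $\lambda\in\Lambda$ it contains $x(\lambda,t)$ for large $t$. By uniform growth there is a definable function $\rho$ such that, for each $\lambda\in\Lambda$,
\begin{equation}\label{eq:rho}
\rho(t)\,\eta(x(\lambda,t))>3\quad\text{for all large }t.
\end{equation}
Increasing $\rho$ and modifying it on a bounded interval, we may assume that it is positive and locally Lipschitz on $[0,\infty)$ and tends to $+\infty$. Then $\rho'/\rho^2=-(1/\rho)'\to0$ by monotonicity. Let $q(x):=\|x\|^2\big(\rho(\|x\|)\eta(x)-2\big)$ and
$$f(x):=\begin{cases}\max\big\{-\|x\|^2,\ \min\{g(x),q(x)\}\big\}&\text{if }x\in W,\\ -\|x\|^2&\text{otherwise.}\end{cases}$$
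We have $f=-\|x\|^2$ on the open neighborhood $\{\rho\eta<1\}$ of $\R^n\setminus W$. So the definable function $f$ is locally Lipschitz.

Let $\lambda\in\Lambda$. Lemma~\ref{lem:euler}, applied to $g$ extended by $+\infty$, gives $g(x(\lambda,t))=O(t)$, while $q(x(\lambda,t))>t^2$ by \eqref{eq:rho}. Hence $f=g$ near $x(\lambda,t)$ for large $t$, and $\lambda\in\Lambda_f$.

Conversely, let $x_k\to\infty$, $u_k\in\widehat\partial f(x_k)$ and $(x_k/\|x_k\|,u_k)\to\lambda$. Write $t_k:=\|x_k\|$. By Lemma~\ref{lem:euler}, $|f(x_k)|<t_k^2$ for large $k$. Thus $x_k\in W$ and $f=\min\{g,q\}$ near $x_k$. Suppose that $f(x_k)=q(x_k)$. Then $1<\rho(t_k)\eta(x_k)<3$, and $u_k\in\widehat\partial q(x_k)$ by Lemma~\ref{lem:reg}(i). Let $e$ be the unit vector pointing from $x_k$ to a nearest point of $\R^n\setminus W$. Since $\eta'(x_k;e)=-1$, we have
$$-\|u_k\|\le q'(x_k;e)\le 2t_k+t_k^2\rho(t_k)\Big(\frac{3|\rho'(t_k)|}{\rho(t_k)^2}-1\Big).$$
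The right side tends to $-\infty$, so this happens for only finitely many $k$. For the other large $k$ we have $f(x_k)=g(x_k)$, and hence $u_k=\nabla g(x_k)$. As $x_k\in W$ and $\theta\to0$, it follows that $\lambda\in\Lambda$.
\end{proof}

\begin{theorem}[directional characterization]\label{thm:dir}
A set $\Lambda\subset\Sph\times\R^n$ is the graph of $d\mapsto\partial f(\infty;d)$ for a definable lower semi-continuous function $f$ if and only if it is closed and admissible. Moreover, the closure of any admissible set equals $\Lambda_f$ for a definable locally Lipschitz function $f\colon\R^n\to\R$.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:nec}. If $\Lambda$ is admissible, Lemma~\ref{lem:layers} gives $\cl\Lambda\subset(\gph\nabla g)_\infty$, and Lemma~\ref{lem:trim} applies to $\cl\Lambda$.
\end{proof}

\section{Subdifferentials at infinity of definable functions}\label{sec:def}

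We now forget the directions. If $K\subset\R^n$ is a closed definable set with empty interior, then $\Kr$ is definable and open in $K$, and $\dim(K\setminus\Kr)\le n-2$. For $d\in\Sph$, the set of critical points of $\langle d,\cdot\rangle$ on $\Kr$ is
$$\operatorname{Crit}(d):=\{u\in\Kr\mid d\perp T_u\Kr\}.$$
The link with the previous section is that the direction of escape is normal to $\partial f(\infty)$.

\begin{lemma}\label{lem:normal}
Let $f$ be definable and $K:=\partial f(\infty)$. Then $K$ is closed and definable, with empty interior. There is a definable set $K'\subset\Kr$ with $\dim K'\le n-2$ such that each $u\in\Kr\setminus K'$ belongs to $\partial f(\infty;d)$ for a unit normal $d$ to $\Kr$ at $u$.
\end{lemma}

\begin{proof}
The set $K$ is the projection of $\Lambda_f$ along a compact factor, and $\dim\Lambda_f\le n-1$. This gives the first assertion. Choose definably $d(u)$ with $(d(u),u)\in\Lambda_f$ for $u\in\Kr$. This map is $C^1$ off a relatively closed definable set $K'$ of dimension at most $n-2$. Off $K'$, isotropy gives $d(u)\perp T_u\Kr$.
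\end{proof}

\begin{theorem}[characterization of subdifferentials at infinity]\label{thm:main}
For a set $K\subset\R^n$ the following are equivalent:
\begin{enumerate}[{\rm(i)}]
\item $K=\partial f(\infty)$ for a definable lower semi-continuous function $f\colon\R^n\to\overline\R$.
\item $K$ is closed and definable, its interior is empty, and $\operatorname{Crit}(d)$ has at most two points for almost every $d\in\Sph$.
\item $K=\partial f(\infty)$ for a definable locally Lipschitz function $f\colon\R^n\to\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). The unit normals at the points of the set $K'$ in Lemma~\ref{lem:normal} form a set of dimension at most $n-2$. For every other $d\in\Sph$,
$$\operatorname{Crit}(d)\subset\partial f(\infty;d)\cup\partial f(\infty;-d).$$
By Proposition~\ref{prop:nec}, the right side has at most two points for almost every $d$.

(ii)$\Rightarrow$(iii). We construct a definable field of unit normals $\nu\colon K\to\Sph$. For $u\in\Kr$, let $d$ be the unit normal at $u$ whose first nonzero coordinate is positive. Put $\nu(u):=d$ if $u$ is the lexicographically largest point of $\operatorname{Crit}(d)$, and $\nu(u):=-d$ otherwise. Partition $K\setminus\Kr$ into $C^1$ cells, and on each cell let $\nu$ be any definable field of unit normals to that cell. Set
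\begin{equation}\label{eq:nu}
\Lambda:=\{(\nu(u),u)\mid u\in K\}.
\end{equation}
Near all but finitely many parameters, a definable curve in $K$ stays in $\Kr$ or in a single cell. So for a definable $C^1$ curve in $\Lambda$, the identity $\langle d,u'\rangle=0$ holds off a finite set, and by continuity everywhere. Thus $\Lambda$ is isotropic.

Almost every $d$ lies outside $\nu(K\setminus\Kr)$, which has dimension at most $n-2$, and has at most two critical points. When there are two, $\nu$ takes opposite values at them. Hence $\Lambda$ is admissible. Theorem~\ref{thm:dir} gives a definable locally Lipschitz function $f$ with $\Lambda_f=\cl\Lambda$, and $\partial f(\infty)=K$ because $K$ is closed.

(iii)$\Rightarrow$(i) is trivial.
\end{proof}

The Chern--Lashof theorem \cite{CL}, due to Fenchel for curves, states that a compact connected $C^\infty$ hypersurface $M\subset\R^n$ without boundary satisfies $\int_M|\kappa|\ge\operatorname{vol}\Sph$, with equality only if it bounds a convex body. Subdifferentials at infinity obey the opposite inequality.

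\begin{corollary}[total curvature]\label{cor:curv}
Let $K=\partial f(\infty)$ for a definable lower semi-continuous function $f$. Then
$$\int_{\Kr}|\kappa|\le\operatorname{vol}\Sph.$$
If $K$ contains a compact connected $C^\infty$ hypersurface $M$ without boundary, then $M$ bounds a convex body and $\kappa=0$ on $\Kr\setminus M$.
\end{corollary}

\begin{proof}
By the area formula for the Gauss map of $\Kr$ into projective space, the integral equals $\frac12\int_\Sph\#\operatorname{Crit}(d)$, which is at most $\operatorname{vol}\Sph$. The set $M\cap\Kr$ has full measure in $M$ and is open in both $M$ and $\Kr$. Hence $\int_M|\kappa|+\int_{\Kr\setminus M}|\kappa|\le\operatorname{vol}\Sph$, and the Chern--Lashof theorem completes the proof.
\end{proof}

\begin{example}
(i) The bound is attained by $f(x)=\|x\|$, for which $\partial f(\infty)=\Sph$.

(ii) Every closed definable set of dimension at most $n-2$ satisfies Theorem~\ref{thm:main}(ii), and so does every finite union of polyhedra with empty interior. In the plane, so do the cubic $u_2=u_1^3$, any union of two parabolas, and the union of a circle with finitely many segments.

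(iii) The quartic $u_2=u_1^4-u_1^2$, a union of three distinct parabolas and a union of two distinct circles are not contained in the subdifferential at infinity of any definable function on $\R^2$. The same holds for a torus in $\R^3$.
\end{example}

All these restrictions disappear without definability.

\begin{proposition}
Every closed set $K\subset\R^n$ equals $\partial f(\infty)$ for a locally Lipschitz function $f\colon\R^n\to\R$.
\end{proposition}

\begin{proof}
For $K=\emptyset$ take $f:=\|x\|^2$. Otherwise choose a sequence $u_k\in K$ whose set of cluster points is $K$. Put $L_k:=\|u_k\|+1$ and $z_k:=t_ke_2$, where $t_k\ge L_k$ and $t_{k+1}\ge t_k+3$. Let
$$f_0(x):=-\|x\|^2|x_1|+\sum_kL_k\max\{0,1-\|x-z_k\|\}.$$
Define $f:=\min\{f_0,\,L_k-\frac12+\langle u_k,x-z_k\rangle\}$ on $\B_1(z_k)$, and $f:=f_0$ elsewhere. Near the boundary of each ball we have $f=f_0$, so $f$ is locally Lipschitz. Near $z_k$ it is affine with gradient $u_k$, so $K\subset\partial f(\infty)$.

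By Lemma~\ref{lem:reg}(i), a regular subgradient of $f$ at $x$ is either some $u_k$ or an element $u$ of $\widehat\partial f_0(x)$. In the second case, differentiating in a direction $\pm e_1$ along which $|x_1|$ increases gives $\|u\|\ge\|x\|^2-\|x\|-1$. Hence $\partial f(\infty)\subset K$.
\end{proof}

\section{Subdifferentials at infinity of polynomials}\label{sec:poly}

From now on we work with semi-algebraic sets and write $\sigma(x):=1+\|x\|^2$. For a polynomial $f$ of degree $p\ge2$ with leading form $f_p$, put
$$\Sigma_f:=\{d\in\Sph\mid\nabla f_p(d)=0\}.$$
This set is closed and symmetric, and its dimension is at most $n-2$.

\subsection{Vanishing of the curvature}

\begin{proposition}\label{prop:flat}
Let $f$ be a polynomial of degree $p\ge2$ and $K:=\partial f(\infty)$. Then $\partial f(\infty;d)=\emptyset$ for $d\notin\Sigma_f$. All unit normals to $\Kr$ belong to $\Sigma_f$, and $\kappa\equiv0$ on $\Kr$.
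\end{proposition}

\begin{proof}
If $x_k\to\infty$ and $x_k/\|x_k\|\to d$, then $\nabla f(x_k)/\|x_k\|^{p-1}\to\nabla f_p(d)$. This proves the first assertion. By Lemma~\ref{lem:normal} and continuity, the normals lie in $\Sigma_f$. Near a point with $\kappa\neq0$ they would fill an open subset of $\Sph$, which is impossible.
\end{proof}

The cut-off in Lemma~\ref{lem:trim} is not available for polynomials. For the converse we instead realize the required limits by a polynomial on an algebraic set, and then remove the constraint by a penalty.

\begin{lemma}\label{lem:penalty}
Let $A,P$ be polynomials and $Y:=P^{-1}(0)$. For large $N$, the polynomial $f:=A+\sigma^NP^2$ satisfies $\Lambda_{A+\delta_Y}\subset\Lambda_f$.
\end{lemma}

\begin{proof}
We may assume $\Lambda_{A+\delta_Y}\ne\emptyset$. Let $(y,u)=(y(\lambda,t),u(\lambda,t))$ be given by Lemma~\ref{lem:sel} for $\gph\widehat\partial(A+\delta_Y)$. There are $r\in(0,1)$ and $\mu>0$ such that
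$$A(x)+\mu P(x)^2-\langle u,x-y\rangle+r/t>A(y)\quad\text{whenever }\|x-y\|=r.$$
Indeed, for small $r$ this holds at the points of $Y$ by the definition of a regular subgradient, and then $\mu$ exists by compactness of the sphere.

Choose $r$ and $\mu$ semi-algebraically in $(\lambda,t)$. By uniform growth, if $N$ is large then for each $\lambda$ we have $\mu\le t^N\le\sigma^N$ on $\B_1(y)$ for large $t$. The function $f-\langle u,\cdot-y\rangle+\|\cdot-y\|/t$ then attains its minimum over $\B_r(y)$ at an interior point $x$, where $\|\nabla f(x)-u\|\le1/t$. Letting $t\to\infty$ gives $\lambda\in\Lambda_f$.
\end{proof}

\begin{theorem}[subsets of polynomial subdifferentials]\label{thm:poly}
A closed semi-algebraic set $K\subset\R^n$ is contained in $\partial f(\infty)$ for some polynomial $f$ if and only if $K$ has empty interior and $\kappa\equiv0$ on $\Kr$.
\end{theorem}

\begin{proof}
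{\em Necessity.} If $f$ is affine, $\partial f(\infty)$ is a point. Otherwise apply Lemma~\ref{lem:normal} and Proposition~\ref{prop:flat}, noting that $K$ and $\partial f(\infty)$ coincide near each point of the dense subset $\Kr\cap\partial f(\infty)_{\mathrm{reg}}$ of $\Kr$.

{\em Sufficiency.} Assume $K\ne\emptyset$ and consider the isotropic set $\Lambda$ of \eqref{eq:nu}. By the area formula, its projection to $\Sph$ has measure zero. Lemma~\ref{lem:cover} covers $\Lambda$ by sets $\Lambda(\Sigma_i,\phi_i)$, $i=1,\dots,m$, numbered so that $k_i:=\dim\Sigma_i$ satisfy $n-2\ge k_1\ge\dots\ge k_m$. Extend $\phi_i$ homogeneously of degree one to the manifold $C_i:=\{td\mid t>0,\ d\in\Sigma_i\}$. Every real algebraic set is the zero set of one polynomial. So, by Lemma~\ref{lem:penalty}, it suffices to find a polynomial $A$ and an algebraic set $Y$ with $\Lambda(\Sigma_i,\phi_i)\subset\Lambda_{A+\delta_Y}$ for all $i$.

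Zariski closure preserves the dimension of semi-algebraic sets \cite[Section~2.8]{BCR}. Hence some nonzero polynomial $L$ vanishes on all the $C_i$. Put $A:=\sigma^2L^2-\sigma$. The leading form of $L(x+\cdot)$ does not depend on $x$, so by equivalence of norms $\max_{\B_1(x)}|L|$ has a positive lower bound independent of $x$. Consequently there is $R$ such that, for $x\in C_i$ with $\|x\|>R$, we have $A(x)<-\|x\|^2$, while $A>\|x\|^2$ somewhere in the interior of $\B_1(x)$. For each $x$ in
$$C_i':=\{x\in C_i\mid\|x\|>R,\ |\phi_i(x)|<\|x\|^2\},$$
the points $y$ satisfying
\begin{equation}\label{eq:y}
\|y-x\|<1,\qquad|A(y)-\phi_i(x)|<1
\end{equation}
thus form a nonempty open set.

We define algebraic sets $Y_i$ with $\dim Y_i\le k_i+1<n$ recursively. For $x\in C_i'$, choose semi-algebraically a point $y=y_i(x)\notin Y_1\cup\dots\cup Y_{i-1}$ satisfying \eqref{eq:y}. Let $Z_i:=y_i(C_i')$, and let $Y_i$ be its Zariski closure. Finally put $Y:=\bigcup_iY_i$ and
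$$E_i:=(\cl Z_i\setminus Z_i)\cup\big(Z_i\cap\cl(Y\setminus Z_i)\big).$$

\subsubsection*{Claim 1: $\Sigma_i\setminus(E_i)_\infty$ is dense in $\Sigma_i$}
Let $X:=\big(\bigcup_{j\ge i}Y_j\big)\setminus Z_i$, so that $\dim X\le k_i+1$. Since $Z_i$ misses the closed set $\bigcup_{j<i}Y_j$, we have $Z_i\cap\cl(Y\setminus Z_i)\subset\cl X\setminus X$. Hence $\dim E_i\le k_i$, and $\dim(E_i)_\infty<k_i$ by Lemma~\ref{lem:sel}.

\subsubsection*{Claim 2: if $(d,u)\in\Lambda(\Sigma_i,\phi_i)$ and $d\notin(E_i)_\infty$, then $(d,u)\in\Lambda_{A+\delta_Y}$}
Fix $\epsilon>0$. For small $r>0$ we have
$$|\phi_i(z)-\langle u,z\rangle|\le\tfrac\epsilon2\|z-d\|\quad\text{for }z\in C_i\cap\B_{2r}(d),$$
and $\B_{tr}(td)$ misses $E_i$ for large $t$. For large $t$, the set $Z_i\cap\B_{tr}(td)$ is therefore compact and contains $y_i(td)$. Let $y_t$ minimize
$$\psi(y):=A(y)-\langle u,y\rangle+\epsilon\|y-td\|$$
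on this set, and put $b:=1+\|u\|+\epsilon$. By \eqref{eq:y} and homogeneity, $\psi(y_i(td))\le b$, while $\psi(y_i(x))\ge\frac\epsilon2\|x-td\|-b$ whenever $y_i(x)\in\B_{tr}(td)$. Hence $\|y_t-td\|\le1+4b/\epsilon$, and $y_t$ is interior to the ball for large $t$.

Since $y_t\notin E_i$, the set $Z_i$ is a neighborhood of $y_t$ in $Y$. So $y_t$ is a local minimizer of $\psi+\delta_Y$. The Fermat rule and the sum rule with a Lipschitz summand \cite{RW} give $v_t\in\partial(A+\delta_Y)(y_t)$ with $\|v_t-u\|\le\epsilon$. The claim follows on letting $t\to\infty$ and then $\epsilon\to0$.

\smallskip
As $\Lambda_{A+\delta_Y}$ is closed, the two claims give the required inclusion.
\end{proof}

\subsection{Polynomials in two variables}

\begin{theorem}[planar characterization]\label{thm:plane}
A set $K\subset\R^2$ equals $\partial f(\infty)$ for a polynomial $f$ of degree at least two if and only if it is a finite, possibly empty, union of closed half-lines.
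\end{theorem}

\begin{proof}
{\em Necessity.} The set $\Sigma_f$ is finite, so by Proposition~\ref{prop:flat} it suffices to treat one set $\partial f(\infty;d)$. This set is closed and semi-algebraic, and it lies in finitely many parallel lines by Remark~\ref{rem:finite}. Each set $U_k$ in \eqref{eq:Q} contains a half-line with direction outside $\Sigma_f$, along which $\nabla f\to\infty$. Hence $\partial f(\infty;d)\cup\{\infty\}=Q(d)$ is connected. So each of the finitely many components of $\partial f(\infty;d)$ is unbounded, and is therefore a half-line or a line.

{\em Sufficiency.} For $K=\emptyset$ take $f:=\sigma$. Otherwise write $K=\bigcup_{j=1}^m(u_j+\R_+v_j)$ with $\|v_j\|=1$. Put
$$l_j(x):=\langle v_j,x\rangle+j,\qquad L:=\prod_jl_j,\qquad L_j:=L/l_j,\qquad P:=\sigma L-1.$$
The lines $\{l_j=0\}$ are distinct. Call a sequence $x\to\infty$ a {\em $j$-sequence} if $l_j(x)\to0$. Along it, the other $l_i$ eventually stay away from zero, and
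$$\chi_j:=L_j^2/(b_j\sigma^{m_j})\to1,$$
where $b_j>0$ is a constant and $m_j$ is the number of our lines not parallel to the $j$-th one. If moreover $P$ is bounded along the sequence, then $L$, $l_j$ and all $L_i$ with $i\ne j$ are $O(\|x\|^{-2})$. In that case
\begin{equation}\label{eq:chi}
\chi_j=1+O(\|x\|^{-1}),\quad\chi_i=O(\|x\|^{-1})\ \ (i\ne j),\quad\nabla P=\sigma L_jv_j+O(1).
\end{equation}

Let $\pi$ be the polynomial with $\pi(0)=0$, $\pi(1)=1$ and $\pi'(s)$ proportional to $(s(1-s))^{2m+2}$. Put $A_0:=\sum_i\pi(\chi_i)\langle u_i,x\rangle$. Since $\nabla\chi_i=O(\|x\|^{2m})$, \eqref{eq:chi} shows that $\nabla A_0\to u_j$ along $j$-sequences with $P$ bounded.

The denominator of $A_0$ is a power of $\sigma$, and $\sigma$ divides $1-P^2$. So $A:=(1-P^2)^kA_0$ is a polynomial for some $k$, and $\nabla(A-A_0)$ is $P$ times a map of polynomial growth. We can therefore fix $M\ge m$ such that $\nabla A\to u_j$ along all $j$-sequences with $P=O(\|x\|^{-M})$. Call these sequences {\em close}.

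Choose $c$ with $4c^2<\min_jb_j$ such that $0$ is a regular value of $S:=c+\sum_iL_i$. For an integer $N\ge M$ define
$$f:=A+\sigma^NP^3S,\qquad\tau:=3\sigma^{N+1}P^2SL_j.$$
Along a close $j$-sequence we have $S=L_j+c+o(1)$. So eventually $SL_j\ge b_j/3$ and $|S|$ is bounded away from zero. Using \eqref{eq:chi}, we get
\begin{equation}\label{eq:grad}
\begin{split}
\nabla f&=\nabla A+\sigma^NP^2S\Big(3\nabla P+\frac{P\nabla S}{S}+\frac{2NPx}{\sigma}\Big)\\
&=u_j+o(1)+\tau\,(v_j+o(1)),\qquad\text{with }\tau\ge0.
\end{split}
\end{equation}

\subsubsection*{Claim 1: $K\subset\partial f(\infty)$}
Let $z\to\infty$ on the line $\{l_j=0\}$. Consider the segment from $z$ to $z+\operatorname{sign}(L_j(z))v_j/\|z\|$. At its first endpoint $P=-1$, and at the second $P\to+\infty$. It thus has a subsegment on which $0\le P\le\|z\|^{-M}$, with both bounds attained. On this subsegment $\tau$ takes the value $0$, and also a value at least $b_j\sigma^{N+1}\|z\|^{-2M}$, which tends to $+\infty$. Given $s\ge0$, we can therefore pick a close $j$-sequence on which $\tau=s$. By \eqref{eq:grad}, $u_j+sv_j\in\partial f(\infty)$.

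\subsubsection*{Claim 2: $\partial f(\infty)\subset K$ for large $N$}
Let $F:=P^3S$. By the choice of $c$, the polynomial $P$ vanishes wherever both $F$ and $\nabla F$ do. The global \L ojasiewicz inequality \cite[Theorem~2.6.6 and Proposition~2.6.2]{BCR} then gives positive constants $\alpha,\beta,\gamma$ such that
$$|P|^\alpha\le\gamma\,\sigma^\beta\big(|F|+\|\nabla F\|\big)\quad\text{on }\R^2.$$
Put $a:=\max\{1,\deg A\}$ and require $2N\ge a+2\beta+\alpha M$. None of the constants on the right depends on $N$.

Let $x\to\infty$ with $\nabla f(x)\to u$. By Lemma~\ref{lem:euler}, $f=O(\|x\|)$ along a subsequence. Then $\sigma^NF=f-A$ and $\sigma^N\nabla F=\nabla f-\nabla A-2N\sigma^{N-1}Fx$ are $O(\|x\|^a)$, so $P=O(\|x\|^{-M})$. In particular $L=(1+P)/\sigma\to0$, and a further subsequence is a close $j$-sequence for some $j$. By \eqref{eq:grad}, $u\in u_j+\R_+v_j$.

\smallskip
Finally, $f$ is not affine because $\partial f(\infty)=K$ is not a point.
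\end{proof}

\section{An application in optimization}\label{sec:app}

Let $f$ be a polynomial of degree at least two. For $u\in\R^n$ put $f_u:=f-\langle u,\cdot\rangle$, and consider the convex set
$$\mathcal D:=\{u\in\R^n\mid\inf f_u>-\infty\},$$
which is the domain of the Fenchel conjugate of $f$. For semi-algebraic functions, support functions show that any nonempty closed convex semi-algebraic set arises in this way. Polynomials are more rigid.

\begin{theorem}[boundedness under linear perturbations]\label{thm:app}
The closure of $\mathcal D$ is a polyhedron if $n=2$. The same holds for any $n$ if $\Sigma_f$ is finite and $\mathcal D$ has nonempty interior.
\end{theorem}

\begin{proof}
Let $U$ be a connected open set disjoint from $\partial f(\infty)$. For $u\in\mathcal D\cap U$ we have $0\notin\partial f_u(\infty)$. By \cite[Theorems~6.4 and 6.5]{KNP}, $f_u$ then has a minimizer and $u$ is interior to $\mathcal D$.

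Now let $u_k\in\mathcal D\cap U$ converge to $u\in U$, and let $x_k$ minimize $f_{u_k}$. Since $\nabla f(x_k)=u_k$ and $u\notin\partial f(\infty)$, the sequence $x_k$ is bounded, and any of its cluster points minimizes $f_u$. So $\mathcal D\cap U$ is open and closed in $U$, and it is either empty or all of $U$.

In both cases of the theorem $\Sigma_f$ is finite. By Proposition~\ref{prop:flat} and Remark~\ref{rem:finite}, $\partial f(\infty)$ lies in finitely many hyperplanes. Each component of the complement of these hyperplanes is thus contained in $\mathcal D$ or disjoint from it. If $\mathcal D$ has nonempty interior, then $\cl\mathcal D$ is the union of the closures of some of these components. A convex finite union of polyhedra is a polyhedron. Finally, a closed convex subset of the plane with empty interior lies in a line, and so is a polyhedron too.
\end{proof}

\end{document}
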